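# LIMITS OF GLOBAL STABILIZATION BY MEANS OF DISCRETE-DELAY OUTPUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider a chain of $n\ge2$ integrators whose control gain varies arbitrarily in time with relative amplitude $\delta>0$. The feedback may be nonlinear and time-varying. It uses the present output, in a locally Lipschitz way, and any state data that are at least $h$ time units old. We prove that every such law either admits finite escape or has worst-case gain at least of order $\delta^{n-1}h^n$ from a matched disturbance to the output. For $\delta$ bounded away from 1, a linear law with $n$ output samples and periodic gains attains this order. For a family of minimum phase systems in which the uncertain nonlinearity acts through first-order internal dynamics, it follows that linear growth is necessary and sufficient for robust global stabilization by these laws.

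## 1. Introduction

Delayed values of the output can take the place of an observer. Three lines of work are relevant here:

- finite differences of the output stabilize integrator chains and minimum phase linear systems [4,6,14], and admissible delays can be computed from matrix inequalities [5,17];
- Karafyllis [8] proved that a linear law with $n$ output samples and a small time step globally stabilizes uncertain minimum phase nonlinear systems, provided that the control gain lies in a compact positive interval and the nonlinearities satisfy a linear growth hypothesis;
- Zhang and Fridman [20,21] used time-varying gains to obtain prescribed-time stabilization of known linear plants, with arbitrarily large delays in the case of integrator chains.

The result of [8] raises a question. *Are the small step and the linear growth hypothesis needed only by that linear design, or by every feedback with discrete delays?* The answer also bears on the comparison between delayed and dynamic output feedback, which [8] leaves for further study.

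We consider the system

$$\dot x=Ax+b\,\big(a(t)u+v(t)\big),\qquad y=c'x=x_1,\qquad x\in\Re^n,\quad n\ge2, \tag{1.1}$$

where $Ax=(x_2,\dots,x_n,0)'$, $b=(0,\dots,0,1)'$, $v$ is a disturbance, and $a$ is an unknown measurable function with $0<\alpha\le a(t)\le\beta$. Put

$$\delta:=\frac{\beta-\alpha}{\beta+\alpha}.$$

We allow feedback laws of the form

$$u(t)=F\big(t,\ y(t),\ x|_{[-r,\,t-h]}\big). \tag{1.2}$$

These include all locally Lipschitz functions of $y(t),y(t-h_1),\dots,y(t-h_m)$, for any number of positive delays, with $h=\min h_j$. We also study two ways in which $v$ may depend on the state:

$$v=d_2(t)\varphi(|z|),\qquad \dot z=-z+d_1(t)y,\qquad |d_1|,|d_2|\le1, \tag{1.3}$$

$$v=d(t)\varphi(|y|),\qquad |d|\le1. \tag{1.4}$$

Throughout, $\varphi:\Re^+\to\Re^+$ is non-decreasing and locally Lipschitz.

The impossibility results known to us do not cover (1.2). The necessary conditions in [9] concern linear laws with constant gains. The limits on accuracy and on admissible uncertainty in [11,18,19] concern sampled measurements, so that the plant is in open loop between samples. A law (1.2) reacts to $y(t)$ at every instant, as strongly as the designer wishes. This makes a real difference: when $\delta=0$, it can make the disturbance gain arbitrarily small for every fixed $h$ (Remark 2.7).

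For $\delta>0$, we prove the following.

- Every law (1.2) without finite escape has disturbance gain at least $\gamma\delta^{n-1}h^n$, where $\gamma>0$ depends only on $n$ (Theorem 2.5).
- For $\delta$ bounded away from 1, this order is attained with the $n$ samples used in [8] and periodic gains (Theorem 2.6).
- If $\varphi(0)=0$, system (1.1), (1.3) can be robustly globally stabilized by a law (1.2) if and only if $\varphi(s)\le Ls$ for some $L$. For $h\le1$ and $\delta$ bounded away from 1, the critical value of $L$ has order $\delta^{1-n}h^{-n}$ (Theorem 2.9).
- If $\varphi(s)/s$ is positive and non-decreasing for $s\ge1$, a law (1.2) can prevent finite escape in (1.1), (1.4) only when $u\equiv0$ already does so (Theorem 2.10).

The lower bounds come from the growth of the volume of a reachable set. The idea of combining incompressibility with an isoperimetric inequality is borrowed from the study of fully actuated motion in a fluid [2,3]. Here the uncertainty acts in a single direction, and the estimate must be independent of the size of the drift. The upper bound combines fast periodic output gains, in the spirit of [13], with a Gramian construction related to that of [20] and a theorem of San Martin and Tonelli [16].

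Section 2 contains the results, Section 3 gives examples and Section 4 lists what remains open. Theorem 2.6 is proved in the Appendix.

**Notations**

∗ $\Re^+=[0,\infty)$. A prime denotes transposition, $|\cdot|$ the Euclidean or induced norm, and $\|x_0\|$ the maximum norm of an initial history.

∗ Inputs are measurable and locally essentially bounded. Their suprema are essential suprema.

∗ $\operatorname{vol}$ is Lebesgue measure in $\Re^n$ or $\Re^{n-1}$, $\triangle$ is symmetric difference, and $\pi x=(x_1,\dots,x_{n-1})$.

∗ $N=n(n-1)/2$. The letter $K$ denotes positive constants that depend only on $n$ and may change from line to line.

∗ In the proofs we rescale $u$ so that $a(t)=1+w(t)$ with $|w(t)|\le\delta$.

## 2. Main Results

**Definition 2.1** *A function $f(t,y)$ is regular if it is measurable in $t$ and, on each bounded subset of its domain, is bounded and Lipschitz in $y$ uniformly in $t$. A feedback with step $h>0$ is a law (1.2), with $r\ge h$, such that $(t,y)\mapsto F(t,y,\chi|_{[-r,t-h]})$ is regular for every continuous $\chi:[-r,\infty)\to\Re^n$.*

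As in [8], initial conditions are arbitrary continuous histories $x_0:[-r,0]\to\Re^n$. Once the solution is known up to time $t_0$, the control on $[t_0,t_0+h]$ equals $f(t,y(t))$ for a fixed regular function $f$. Thus maximal solutions exist and are unique, and we are led to the ordinary differential equation

$$\dot x=Ax+b\big((1+w(t))f(t,x_1)+d(t)\varphi(|x_1|)\big),\qquad |w|\le\delta,\quad |d|\le1,\quad t\in[0,T]. \tag{2.1}$$

Constant functions $\varphi$ are allowed.

We will use a standard fact:

**(B)** *If all solutions of (2.1) starting in a compact set exist on $[0,T]$, then they are uniformly bounded.*

Indeed, any sequence of such solutions has a subsequence $x^k$ whose initial points converge and whose inputs $(w_k,d_k)$ converge weak-\* to an admissible pair $(w,d)$. Let $x$ be the solution for the limit data. The functions
$$\int_0^t\big((w_k-w)f(s,x_1)+(d_k-d)\varphi(|x_1|)\big)ds$$
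are equi-Lipschitz and tend to zero pointwise, hence uniformly. Gronwall's inequality, applied as long as $|x^k-x|\le1$, gives $x^k\to x$ uniformly.

The first lemma shows that any departure of the reachable set from free motion forces its volume to grow.

**Lemma 2.2** *Let $0<\delta<1$, let $f$ be regular, and let $U$ be an open ball. Suppose that all solutions of (2.1) starting in $\overline U$ exist on $[0,T]$. Let $R(t)$ be the set of states reachable from $U$ at time $t$, and put $V(t)=\operatorname{vol}R(t)$ and $S(t)=e^{-At}R(t)$. Then $V$ is finite and non-decreasing, and for $0\le t_1\le t_2\le T$,*

$$\operatorname{vol}\big(S(t_1)\triangle S(t_2)\big)\le\frac2\delta\big(V(t_2)-V(t_1)\big), \tag{2.2}$$

$$\int_{t_1}^{t_2}\sigma(t)\,dt\le V(t_2)-V(t_1),\qquad \sigma(t):=\int_{\pi R(t)}\varphi(|x_1|)\,dx_1\cdots dx_{n-1}. \tag{2.3}$$

*If, moreover, every solution starting in $U$ satisfies $\int_0^T|x_1|\,dt\le Y$, then*

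$$\int_0^{t_2}\!\!\int_{R(t)}|x_1|\,dx\,dt\le Y\,V(t_2). \tag{2.4}$$

**Proof:** By (B), we may saturate the argument $x_1$ of $f$ and $\varphi$ at a large level without changing any solution that starts in $U$. We therefore assume that both functions are bounded and globally Lipschitz in $x_1$.

For given inputs, let $X(s;t,x)$ be the solution equal to $x$ at time $t$. Define

$$\rho_k(t,x):=\sup_{w,d}\ \min\big\{1,\ k\operatorname{dist}\big(X(0;t,x),\Re^n\setminus U\big)\big\},\qquad V_k(t):=\int\rho_k(t,x)\,dx.$$

By Gronwall's inequality, $\rho_k$ is Lipschitz and has compact support in $[0,T]\times\Re^n$. As $k\to\infty$, $\rho_k(t,\cdot)$ increases to the indicator of the bounded open set $R(t)$. Since inputs can be concatenated, $\rho_k$ is non-decreasing along every solution of (2.1).

Almost every $t$ is a Lebesgue point of $f(\cdot,y)$ for all rational $y$, and hence for all $y$. Take such a $t<T$ and a point $(t,x)$ at which $\rho_k$ is differentiable. Differentiate $\rho_k$ along the solutions through $(t,x)$ with constant $w=\pm\delta$ and $d=\pm1$. All four derivatives are non-negative, so almost everywhere

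$$g_k:=\partial_t\rho_k+\nabla\rho_k\cdot(Ax+bf)\ \ge\ \big(\delta|f|+\varphi(|x_1|)\big)\,|\partial_{x_n}\rho_k|. \tag{2.5}$$

Because $n\ge2$, the $i$-th component of $Ax+bf(t,x_1)$ does not depend on $x_i$. The second term of $g_k$ therefore has zero integral over $\Re^n$, and

$$\int_{t_1}^{t_2}\!\!\int g_k\,dx\,dt=V_k(t_2)-V_k(t_1). \tag{2.6}$$

In particular $V_k$, and hence $V$, is non-decreasing.

By (2.5),
$$|\partial_t\rho_k+\nabla\rho_k\cdot Ax|=|g_k-f\,\partial_{x_n}\rho_k|\le 2g_k/\delta.$$
At $x=e^{At}\xi$, the left side is the modulus of the time derivative of $\rho_k(t,e^{At}\xi)$. Integrate in $(t,\xi)$, use $\det e^{At}=1$ and (2.6), and let $k\to\infty$. This gives (2.2).

Next, $\int|\partial_{x_n}\rho_k|\,dx_n\ge\max_{x_n}\rho_k$, and this maximum increases to the indicator of $\pi R(t)$. Hence (2.5) and (2.6) give (2.3).

Finally, let $X$ be the flow for $w=d=0$. It preserves volume by Liouville's theorem, so the left side of (2.4) equals

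$$\int_{\Re^n}\int_0^{t_2}|X_1(t;t_2,x)|\ \mathbf 1\{X(t;t_2,x)\in R(t)\}\,dt\,dx.$$

If $X(t;t_2,x)\in R(t)$, then the part of this curve after time $t$ belongs to a solution starting in $U$. Thus the inner integral is at most $Y$, and it vanishes unless $x\in R(t_2)$. This proves (2.4). ◁

The feedback $f$ no longer appears in (2.2)–(2.4). We now use these inequalities to bound the time that the volume needs to double. The number $s$ below is a lower bound for the typical size of the output.

**Lemma 2.3** *In the setting of Lemma 2.2, suppose that $W\le V(t)\le2W$ on a compact interval $J\subseteq[0,T]$ of length $\ell>0$. Then there is $s>0$ such that*

$$K^{-1}W(\delta\ell)^N\le s^n\le KW(\delta\ell)^N,\qquad \varphi(s)\,\delta^{n-1}\ell^n\le Ks. \tag{2.7}$$

*Under the additional hypothesis of (2.4), we also have*

$$s\ell\le16Y. \tag{2.8}$$

**Proof:** *Step 1: intervals of almost free motion.* Put $\eta=1/(4n)$ and $m=\lceil16n/\delta\rceil$. Divide $J$ into $m$ intervals of length $\tau=\ell/m$, so that

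$$\frac{\delta\ell}{17n}\le\tau\le\frac{\delta\ell}{16n}. \tag{2.9}$$

The total increase of $V$ on $J$ is at most $W$. Hence, on at least half of these intervals, $V$ increases by at most $2W/m$. Call such intervals quiet. Let $J_*$ be a quiet interval with left endpoint $t_*$, and put $S_*=S(t_*)$. By (2.2),

$$\operatorname{vol}(S_*\setminus S(t))\le\eta W,\qquad t\in J_*. \tag{2.10}$$

*Step 2: most outputs are not small.* Put $\theta=\eta/(24n)$. For $\xi\in\Re^n$, the function $y_\xi(t)=c'e^{At}\xi$ is a polynomial of degree less than $n$.

Suppose that $|y_\xi|<s$ on a subset of $J_*$ of measure at least $\theta\tau$. This subset contains $n$ points at mutual distance at least $\theta\tau/(2n)$. Lagrange interpolation at these points gives
$$|y_\xi^{(i)}(t_*)|\le K_0s\tau^{-i},\qquad i=0,\dots,n-1,$$
with $K_0$ depending only on $n$. These derivatives are the coordinates of $e^{At_*}\xi$. The set of all such $\xi$ therefore has volume at most $(2K_0s)^n\tau^{-N}$.

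Define $s$ by

$$(2K_0s)^n\tau^{-N}=\theta W. \tag{2.11}$$

This number is the same for all quiet intervals, and by (2.9) it satisfies the first part of (2.7). Since $\operatorname{vol}S_*\le2W$, Fubini's theorem gives

$$\int_{J_*}\operatorname{vol}\{\xi\in S_*:|y_\xi(t)|<s\}\,dt\le3\theta W\tau.$$

Call $t\in J_*$ good if the integrand is at most $\eta W$. The remaining times have measure at most $3\theta\tau/\eta=\tau/(8n)$. For good $t$, (2.10) shows that

$$E(t):=\{\xi\in S_*\cap S(t):|y_\xi(t)|\ge s\}\quad\text{satisfies}\quad\operatorname{vol}(S_*\setminus E(t))\le\frac W{2n}. \tag{2.12}$$

The good times of all quiet intervals have total measure at least $\ell/4$. At each of them, $\int_{R(t)}|x_1|\,dx\ge sW/2$. Thus (2.4) gives $sW\ell/8\le2WY$, which is (2.8).

*Step 3: projections in $n$ directions.* Fix a quiet interval $J_*$. By (2.3), $\int_{J_*}\sigma\le2W\tau/\ell$. Hence $\sigma\le16nW/\ell$ on $J_*$, except on a set of measure at most $\tau/(8n)$.

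Divide $J_*$ into $2n$ equal parts. Each part contains a good time at which this bound holds. Taking one from every other part, we obtain times $t_1,\dots,t_n$ at mutual distance at least $\tau/(2n)$. For $E=\bigcap_jE(t_j)$, (2.12) and the monotonicity of $\varphi$ give

$$\operatorname{vol}E\ge W/2,\qquad \varphi(s)\operatorname{vol}(\pi e^{At_j}E)\le\sigma(t_j)\le16nW/\ell. \tag{2.13}$$

Let $\Lambda$ be the matrix with columns $e^{-At_j}b$. By the Vandermonde formula,

$$\Delta:=|\det\Lambda|=\frac{\prod_{i<j}|t_i-t_j|}{\prod_{i=0}^{n-1}i!}\ge\frac{\tau^N}K.$$

Let $\pi_j$ delete the $j$-th coordinate, and put $\widetilde E=\Lambda^{-1}E$. The Loomis–Whitney inequality [12] states that $(\operatorname{vol}\widetilde E)^{n-1}\le\prod_j\operatorname{vol}(\pi_j\widetilde E)$. The matrix $e^{At_j}\Lambda$ has $j$-th column $b$ and determinant $\pm\Delta$, so $\operatorname{vol}(\pi e^{At_j}E)=\Delta\operatorname{vol}(\pi_j\widetilde E)$. Consequently

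$$\Delta\,(\operatorname{vol}E)^{n-1}\le\prod_{j=1}^n\operatorname{vol}(\pi e^{At_j}E).$$

Together with (2.13), this yields $(\varphi(s)\ell)^n\tau^N\le KW$. Substituting (2.11) and using $2N=n(n-1)$, we get $\varphi(s)\ell\tau^{n-1}\le Ks$. Now (2.9) gives the second part of (2.7). ◁

**Proposition 2.4** *There is $\gamma>0$, depending only on $n$, with the following property. Let $\delta,T,D>0$, let $f$ be regular, and fix $x(0)$. Then there are inputs $a(t)\in[\alpha,\beta]$ and $|v(t)|\le D$ for which the solution of (1.1) with $u=f(t,y)$ either escapes to infinity by time $T$ or satisfies*

$$\int_0^T|y(t)|\,dt\ge\gamma\,\delta^{n-1}T^{n+1}D. \tag{2.14}$$

**Proof:** The system is (2.1) with $\varphi\equiv D$. Suppose that no solution from $x(0)$ escapes. By (B), the supremum $Y_*$ of $\int_0^T|y|$ over all inputs is finite. Fix $Y>Y_*$. By (B) and Gronwall's inequality, there is a small ball $U$ around $x(0)$ such that all solutions starting in $\overline U$ exist on $[0,T]$ and satisfy $\int_0^T|y|\le Y$.

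The sets $\{t:2^k\le V(t)<2^{k+1}\}$, for integer $k$, are intervals that partition $[0,T]$. Let $\ell_k$ be their lengths, and put $Q=n+N=n(n+1)/2$. Apply Lemma 2.3 with $W=2^k$ to their compact subintervals and eliminate $s$. Inequalities (2.7) and (2.8) give, respectively,

$$\delta^N\ell_k^{\,Q}\le K\,\frac{2^k}{D^n},\qquad\delta^N\ell_k^{\,Q}\le K\,\frac{Y^n}{2^k}.$$

Use the first bound when $2^k\le(DY)^{n/2}$ and the second otherwise. Summing the two geometric series gives

$$T=\sum_k\ell_k\le K\big(\delta^{-N}(Y/D)^{n/2}\big)^{1/Q}.$$

This bound does not involve the radius of $U$. It is equivalent to $\delta^{n-1}T^{n+1}D\le KY$. Let $Y\downarrow Y_*$ and take $\gamma=1/(2K)$. ◁

**Theorem 2.5** *Let $\delta>0$ and $D>0$. For every feedback with step $h$ and every initial condition, there are inputs $a(t)\in[\alpha,\beta]$ and $|v(t)|\le D$ for which the solution of (1.1), (1.2) either escapes to infinity in finite time or satisfies*

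$$\frac1h\int_{kh}^{(k+1)h}|y(t)|\,dt\ \ge\ \gamma\,\delta^{n-1}h^nD,\qquad k=0,1,2,\dots \tag{2.15}$$

**Proof:** Suppose that the inputs have been chosen up to time $kh$ and that no escape has occurred. On $[kh,(k+1)h]$ the feedback is a fixed regular function of $(t,y(t))$. Choose the inputs on this interval by Proposition 2.4, and continue by induction. ◁

The next result shows that both exponents in (2.15) are exact. Its proof is given in the Appendix.

**Theorem 2.6** *Let $\bar\delta\in(0,1)$. There are $C,\mu>0$, depending only on $n$ and $\bar\delta$, with the following property. For every $h>0$ and all $\alpha,\beta$ with $0<\delta\le\bar\delta$, there are bounded, piecewise continuous gains $k_0,\dots,k_{n-1}$ with a common period, and a constant $M>0$, such that every solution of (1.1) with*

$$u(t)=\sum_{j=0}^{n-1}k_j(t)\,y(t-jh) \tag{2.16}$$

*satisfies, for all $t\ge0$,*

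$$|y(t)|\le Me^{-\mu t/h}\|x_0\|+C\delta^{n-1}h^n\sup_{0\le s\le t}e^{-\mu(t-s)/h}|v(s)|, \tag{2.17}$$

$$|x(t)|\le Me^{-\mu t/h}\|x_0\|+M\sup_{0\le s\le t}e^{-\mu(t-s)/h}|v(s)|. \tag{2.18}$$

**Remark 2.7:** If $\alpha=\beta$, Theorem 2.6 can be applied to an arbitrarily short interval around $\alpha$. The gain from $v$ to $y$ can then be made arbitrarily small for any fixed $h$. The delay alone therefore imposes no positive lower bound on this gain.

**Remark 2.8:** For $n\ge3$, constant gains in (2.16) cannot give the factor $\delta^{n-1}$ as $\delta\to0$. With $a\equiv1$ and zero initial history, $y^{(n)}=k_0y+v$ on $[0,h]$. Let $G_k$ be the impulse response of $y^{(n)}=ky+v$. The largest value of $|y(h)|$ for $|v|\le1$ is $h^n\int_0^1|G_k|$, where $k=k_0h^n$. This integral is positive and continuous in $k$. For $k=\pm\omega^n$ it equals $\omega^{-n}\int_0^\omega|G_{\pm1}|$, which tends to infinity with $\omega$, because both equations $\lambda^n=\pm1$ have roots with positive real part. Its infimum over $k$ is therefore positive.

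We turn to the linear growth hypothesis. When $L$ below is finite, system (1.1), (1.3) satisfies hypotheses (A1–3) of [8, Theorem 2.6].

**Theorem 2.9** *Consider system (1.1), (1.3) with $\delta>0$ and $\varphi(0)=0$. Put $L:=\sup_{s>0}\varphi(s)/s\in[0,\infty]$.*

**(a)** *Suppose that, under some feedback with step $h$, all solutions exist for $t\ge0$ and satisfy $z(t)\to0$. Then*

$$L\,\delta^{n-1}h^n\le e^{2h}/\gamma.$$

**(b)** *If $\delta\le\bar\delta<1$ and*

$$L\,\delta^{n-1}h^n\le1/(4C),$$

*then the feedback of Theorem 2.6 makes the origin globally exponentially stable, uniformly in $a,d_1,d_2$.*

*In particular, the system is robustly globally asymptotically stabilizable by a feedback with some positive step if and only if $L<\infty$.*

**Proof:** (a) If the inequality fails, there is $s>0$ with $\gamma\delta^{n-1}h^n\varphi(s)\ge e^{2h}s$. Take $z(0)=e^hs$, and suppose inductively that $z(kh)\ge e^hs$.

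On $[kh,(k+1)h]$, choose $a$ and $v$ by Proposition 2.4 with $D=\varphi(s)$. This determines $x$. Put $d_1=\operatorname{sgn}y$. Then $\dot z=-z+|y|$, so $z\ge s$ on this interval. Hence $d_2:=v/\varphi(z)$ satisfies $|d_2|\le1$, and we have a solution of (1.1), (1.3). By hypothesis it does not escape. Therefore (2.14) gives

$$z((k+1)h)\ge e^{-h}\Big(z(kh)+\int_{kh}^{(k+1)h}|y|\,dt\Big)\ge(1+he^h)s\ge e^hs.$$

By induction $z(t)\ge s$ for all $t\ge0$, a contradiction.

(b) Put $\nu=\min\{\mu/h,1/2\}$. For $t$ in the interval of existence, let $\bar y$ and $\bar z$ be the suprema over $s\in[0,t]$ of $e^{\nu s}|y(s)|$ and $e^{\nu s}|z(s)|$. From (1.3), (2.17) and $|v|\le L|z|$,

$$\bar z\le|z(0)|+2\bar y,\qquad\bar y\le M\|x_0\|+\bar z/4.$$

Thus $\bar z\le2|z(0)|+4M\|x_0\|$. By (2.18), $e^{\nu t}|x(t)|\le M\|x_0\|+ML\bar z$. These bounds give global existence and uniform exponential stability. ◁

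Our last result concerns the memoryless uncertainty (1.4). The integral in it is the classical blow-up criterion for $y^{(n)}=\varphi(y)$; see [10]. The new assertion is that feedback cannot improve on this criterion.

**Theorem 2.10** *Consider system (1.1), (1.4) with $\delta>0$. Suppose that $\varphi(s)=s\,\psi(s)^n$ for $s\ge1$, where $\psi$ is positive and non-decreasing. The following are equivalent:*

**(i)** *under some feedback with a positive step, all solutions exist for all $t\ge0$;*

**(ii)** *under $u\equiv0$, all solutions exist for all $t\ge0$;*

**(iii)** $\displaystyle\int_1^\infty\frac{ds}{s\,\psi(s)}=\infty.$

**Proof:** Clearly (ii) implies (i).

Assume (iii). The solution of $\dot m=m\psi(m)$ with $m(0)\ge1$ exists for all $t\ge0$. The functions $m_i=m\psi(m)^{i-1}$ satisfy $\dot m_i\ge m_{i+1}$ almost everywhere, and $m_{n+1}=\varphi(m)$. Given a solution with $u\equiv0$, choose $m(0)$ so large that $|x_i(0)|<m_i(0)$ for $i=1,\dots,n$. As long as all the inequalities $|x_i|\le m_i$ hold,
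$$|x_i(t)|\le|x_i(0)|+\int_0^tm_{i+1}\,ds<m_i(t).$$
They therefore persist for all time, which proves (ii).

Finally, assume (i), with step $h$, and suppose that the integral converges. Use the initial histories $x_0(\theta)=\max\{0,1+2\theta/h\}\,\xi$, $\xi\in\Re^n$. They all vanish for $\theta\le-h/2$. Hence, on $[0,h/2]$, they all lead to system (2.1) with the same $f$. Lemmas 2.2 and 2.3 apply with $T=h/2$ and any ball $U$.

Take $\operatorname{vol}U=2^{k_0}$ with $k_0$ large. Consider a compact interval of length $\ell$ on which $2^k\le V<2^{k+1}$, where $k\ge k_0$. If $\ell\ge2^{-k/(2N)}$, the number $s$ in (2.7) is at least $s_k:=C_12^{k/(2n)}$, which exceeds 1 for large $k_0$. The second part of (2.7) then gives $\ell\le C_2/\psi(s_k)$. Here $C_1,C_2>0$ depend only on $n$ and $\delta$. Therefore

$$\frac h2\le\sum_{k\ge k_0}\Big(2^{-k/(2N)}+\frac{C_2}{\psi(s_k)}\Big).$$

The series converges by the integral test, so the right side tends to zero as $k_0\to\infty$. This contradiction proves (iii). ◁

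## 3. Illustrating Examples

**Example 3.1:** Let $\alpha<\beta$ and consider

$$\dot z=-z-\varepsilon z^3+d_1x_2,\qquad\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=d_2z^2+a(t)u,\qquad|d_1|,|d_2|\le1.$$

For $\varepsilon=1$ this is Example 3.2 of [8] with an uncertain control gain. By [8, Theorem 2.6], a linear law with three samples stabilizes it robustly and globally.

For $\varepsilon=0$ the internal dynamics are still input-to-state stable, but no feedback with a positive step achieves robust global stabilization. To see this, apply Proposition 2.4 on $[kh,(k+1)h]$ to the shifted output $y-y(kh)$, with $D=s^2$. Unless the solution escapes,

$$\int_{kh}^{(k+1)h}|x_2|\,dt\ \ge\ \frac1h\int_{kh}^{(k+1)h}|y-y(kh)|\,dt\ \ge\ \gamma\delta^2h^3s^2.$$

Take $d_1=\operatorname{sgn}x_2$ and $s\ge e^{2h}/(\gamma\delta^2h^3)$. As in the proof of Theorem 2.9(a), $z(kh)\ge e^hs$ implies $z((k+1)h)\ge e^hs$. Thus $z$ does not tend to zero.

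**Example 3.2:** This example separates delayed from dynamic output feedback. Let $p>1$ and consider

$$y^{(n)}=(1+w(t))u+d(t)|y|^p,\qquad|w|\le\delta,\quad|d|\le1. \tag{3.1}$$

For every $\delta>0$, Theorem 2.10 shows that every feedback with a positive step admits finite escape.

On the other hand, put $\lambda=(p-1)/(1+p(n-1))\in(0,1/(n-1))$. The design in [1] gives a continuous finite-dimensional dynamic output feedback for $y^{(n)}=u$ whose closed loop is globally asymptotically stable and homogeneous of degree $\lambda$. The weight of $x_i$ is $1-(n-i)\lambda$, so both $u$ and $|y|^p$ have weight $1+\lambda$.

By Rosier's theorem [15], this closed loop has a homogeneous $C^1$ strict Lyapunov function. By homogeneity and compactness of the unit sphere, there are $\delta_0,\varepsilon_0>0$ such that its derivative remains negative definite under the perturbation $wu+\varepsilon_0d|y|^p$, uniformly in $|w|\le\delta_0$ and $|d|\le1$. Dividing $y$ and $u$ by $\varepsilon_0^{1/(p-1)}$ brings (3.1) to this form. Hence, for $0<\delta\le\delta_0$, dynamic output feedback robustly globally stabilizes (3.1), whereas no discrete-delay law even prevents finite escape.

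The hypothesis $\delta>0$ in Theorem 2.10 cannot be dropped. For $n=2$ and $\delta=0$, take $u=-p|y|^{2p-2}y$ in (3.1). Then $E=(\dot y^2+|y|^{2p})/2$ satisfies $\dot E=d|y|^p\dot y\le E$, and no solution escapes.

## 4. Concluding Remarks

For $\delta$ bounded away from 1, the best disturbance gain achievable by a feedback with step $h$ has order $\delta^{n-1}h^n$. For the family (1.1), (1.3), any amount of gain uncertainty makes the linear growth hypothesis of [8] necessary, however many delays are used and however nonlinear the law is.

The constants have not been optimized, and the order of the best gain as $\beta/\alpha\to\infty$ is not determined. The lower bounds allow $a(t)$ to vary arbitrarily fast; they make no claim about an unknown constant gain. For the memoryless uncertainty (1.4), stabilizability remains undecided when $\varphi$ is superlinear but satisfies condition (iii) of Theorem 2.10.

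# Appendix

The proof of Theorem 2.6 uses three known results.

**(R1)** [7] If matrices $A,B$ generate the Lie algebra of a connected matrix Lie group $\mathcal G$, then the semigroup generated by $e^{t(A+\kappa B)}$, $t\ge0$, $\kappa\in\Re$, has non-empty interior in $\mathcal G$.

**(R2)** [16] Let $\mathcal G$ be a connected non-compact simple Lie group with finite center. A subsemigroup with non-empty interior that acts transitively on $\mathcal G/\mathcal P$, for some proper parabolic subgroup $\mathcal P$, equals $\mathcal G$. This applies to the actions of the real special linear and symplectic groups on real projective space.

**(R3)** [8, Proposition 2.3] For given $0<\alpha\le\beta$, there are a step $H$, constant gains in (2.16) with $h=H$, and constants $Q_0,\mu_0>0$ such that all solutions of (1.1) satisfy
$$|x(t)|\le Q_0e^{-\mu_0t}\|x_0\|+Q_0\sup_{0\le s\le t}e^{-\mu_0(t-s)}|v(s)|.$$

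We first use the present output to make every unperturbed motion periodic. The delayed samples then add a slow damping.

**Lemma A.1** *There are $P\ge n$ and a bounded, piecewise continuous, $P$-periodic function $\kappa$, vanishing on $[0,n)$, such that the solution of $\dot\Phi=(A+\kappa(t)bc')\Phi$, $\Phi(0)=I$, is $P$-periodic.*

**Proof:** We first identify the Lie algebra $\mathfrak g$ generated by $A$ and $B=bc'$. Put $b(t)=e^{-At}b$; these vectors span $\Re^n$. Let $\Omega$ be the antidiagonal matrix with $\Omega_{n+1-i,i}=(-1)^{i-1}$. Then

$$\Omega'=(-1)^{n-1}\Omega,\qquad c'e^{At}=b(t)'\Omega,\qquad b(s)'\Omega\,b(t)=\frac{(s-t)^{n-1}}{(n-1)!}. \tag{A1}$$

The algebra $\mathfrak g$ contains $B(t):=e^{-At}Be^{At}=b(t)b(t)'\Omega$, and

$$[B(s),B(t)]=\frac{(s-t)^{n-1}}{(n-1)!}\big(b(s)b(t)'+(-1)^nb(t)b(s)'\big)\Omega.$$

By continuity and bilinearity, $\mathfrak g$ contains $\mathfrak k=\{\Sigma\Omega:\Sigma'=(-1)^n\Sigma\}$, the Lie algebra of the bilinear form $\Omega$.

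If $n$ is even, $\mathfrak k$ is the symplectic algebra. It contains $B$, and it contains $A$ because $e^{At}$ preserves $\Omega$ by (A1). Hence $\mathfrak g=\mathfrak k$.

If $n$ is odd, $\mathfrak k$ is an orthogonal algebra. Its complement in $\mathfrak{sl}(n,\Re)$, the space of traceless $\Omega$-self-adjoint matrices, is an irreducible $\mathfrak k$-module and contains $B\ne0$. Hence $\mathfrak g=\mathfrak{sl}(n,\Re)$.

Let $\mathcal G$ be the corresponding connected group. Let $\mathcal S\subseteq\mathcal G$ be the semigroup of transition matrices produced, over finite intervals, by bounded piecewise continuous gains. By (R1), it has non-empty interior.

We claim that $\mathcal S$ is transitive on projective space. Take two non-zero states. Moving the first forward and the second backward with $\kappa=0$, we may assume that both have non-zero first coordinate. After changing signs, both first coordinates are positive. Choose a smooth positive function $y$ on $[0,1]$ such that $(y,\dot y,\dots,y^{(n-1)})$ equals these states at the two endpoints. The gain $\kappa=y^{(n)}/y$ steers the first state to the second, which proves the claim.

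By (R2), $\mathcal S=\mathcal G$. In particular, some gain has transition matrix $e^{-nA}$. Precede it by $\kappa=0$ on $[0,n)$ and extend periodically. ◁

**Proof of Theorem 2.6:** *Step 1: the feedback.* Fix $\kappa$, $P$ and $\Phi$ from Lemma A.1, with $\Phi$ defined on all of $\Re$. Both $\Phi$ and $\Phi^{-1}$ are bounded, and $\Phi(t)=e^{At}$ on $[0,n]$.

The Gramian $\mathcal W=\int_{n-1}^nb(t)b(t)'dt$ is invertible, and the rows $c'e^{A(t-j)}$, $j=0,\dots,n-1$, form a basis. Define bounded $P$-periodic functions $l_j$ by

$$\sum_{j=0}^{n-1}l_j(t)\,c'e^{A(t-j)}=-P\,b(t)'\mathcal W^{-1},\qquad t\in[n-1,n),$$

and $l_j=0$ on the rest of $[0,P)$. The $P$-periodic matrices

$$B_j(t):=l_j(t)\,\Phi(t)^{-1}bc'\,\Phi(t-j)$$

satisfy $\int_0^P\sum_jB_j\,dt=-PI$. Hence $\Gamma(t):=\int_0^t\big(I+\sum_jB_j\big)ds$ is bounded. All these objects depend only on $n$.

Let $\eta\in(0,1]$ be a constant, to be chosen depending only on $n$. Suppose that

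$$H\in\{1,\,1+P,\,1+2P,\dots\},\qquad\delta H\le\eta^2. \tag{A2}$$

Put $\varepsilon=\eta/H$ and $r=(n-1)H$. Then $\varepsilon\le\eta$, $\delta\le\eta\varepsilon$ and $\varepsilon r\le n\eta$. Apply the feedback

$$u(t)=\kappa(t)y(t)+\varepsilon\sum_{j=0}^{n-1}l_j(t)\,y(t-jH).$$

*Step 2: the estimate for step $H$.* Put $\xi=\Phi^{-1}x$. Since $\Phi(t-jH)=\Phi(t-j)$, for almost all $t\ge0$ we have

$$\dot\xi(t)=\varepsilon\sum_jB_j(t)\xi(t-jH)+e(t),\qquad|e(t)|\le K\Big(\delta\max_{[t-r,t]}|\xi|+|v(t)|\Big).$$

In particular,

$$|\dot\xi(t)|\le K\Big(\varepsilon\max_{[t-r,t]}|\xi|+|v(t)|\Big). \tag{A3}$$

Define
$$\bar\xi(t)=\sup_{-r\le s\le t}e^{\varepsilon s/2}|\xi(s)|,\qquad\bar v(t)=\sup_{0\le s\le t}e^{\varepsilon s/2}|v(s)|.$$
Since $\varepsilon r\le n$, (A3) and Gronwall's inequality give

$$\bar\xi(t)\le K\big(\|x_0\|+\bar v(t)/\varepsilon\big),\qquad0\le t\le r. \tag{A4}$$

The averaged variable $\zeta=(I-\varepsilon\Gamma)\xi$ satisfies $\dot\zeta=-\varepsilon\zeta+q$, where

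$$q=-\varepsilon^2\Gamma\xi+\varepsilon\sum_jB_j\big(\xi(t-jH)-\xi(t)\big)+e-\varepsilon\Gamma\dot\xi.$$

For $t\ge r$, each difference in the sum is at most $r\sup_{[t-r,t]}|\dot\xi|$. Using (A3) and the inequalities following (A2), we obtain

$$|q(t)|\le K\Big(\eta\varepsilon\max_{[t-2r,t]}|\xi|+\sup_{[t-r,t]}|v|\Big).$$

The weight $e^{\varepsilon s/2}$ changes by a factor of at most $e^n$ over an interval of length $2r$. Hence, for almost all $s\in[r,t]$,

$$e^{\varepsilon s/2}|q(s)|\le K_1\big(\eta\varepsilon\,\bar\xi(t)+\bar v(t)\big),$$

where $K_1$ depends only on $n$, and not on $\eta$, $H$ or $\delta$.

Now fix $\eta$ so that $8K_1\eta\le1$ and $\eta\sup|\Gamma|\le1/2$. Then $|\xi|\le2|\zeta|\le3|\xi|$. Variation of constants from time $r$ gives

$$\bar\xi(t)\le3\bar\xi(r)+4K_1\eta\,\bar\xi(t)+4K_1\bar v(t)/\varepsilon,\qquad t\ge r.$$

The middle term can be absorbed into the left side. Together with (A4), this yields, for all $t\ge0$,

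$$|x(t)|\le Ke^{-\eta t/(2H)}\|x_0\|+KH\sup_{0\le s\le t}e^{-\eta(t-s)/(2H)}|v(s)|. \tag{A5}$$

*Step 3: rescaling.* Suppose that $\delta\le\eta^2$, and let $H$ be the largest number satisfying (A2). Then $H+P>\eta^2/\delta$, so

$$H\ge\frac{\eta^2}{(P+1)\delta}.$$

Given $h$, put $\lambda=H/h$. The substitution

$$\tilde t=\lambda t,\qquad\tilde x_i=\lambda^{1-i}x_i,\qquad\tilde u=\lambda^{-n}u,\qquad\tilde v=\lambda^{-n}v$$

preserves the form of (1.1), leaves the output unchanged, and turns the step $h$ into $H$. Use the feedback of Step 1 in the new variables. In the original variables it has the form (2.16). Estimate (A5) gives (2.18) with $\mu=\eta/2$. In the resulting estimate for $y$, the coefficient of the disturbance is

$$KH\lambda^{-n}=KH^{1-n}h^n\le K\delta^{n-1}h^n,$$

which proves (2.17).

If $\eta^2<\delta\le\bar\delta$, apply (R3) to the interval $[1-\bar\delta,1+\bar\delta]$ and rescale in the same way. The decay rate is $\mu_0H/h$, and the coefficient of the disturbance in the estimate for $y$ is

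$$Q_0H^{-n}h^n\le Q_0H^{-n}\eta^{-2(n-1)}\,\delta^{n-1}h^n.$$

Here $Q_0$, $\mu_0$ and $H$ depend only on $n$ and $\bar\delta$. Taking the larger $C$ and the smaller $\mu$ from the two cases proves the theorem. ◁
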